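\documentclass[letterpaper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\prm}{\ensuremath{\mathtt{PRM}}}
\newcommand{\prmstar}{\ensuremath{\mathtt{PRM}^*}}
\newcommand{\irs}{\ensuremath{\mathtt{IRS}}}
\newcommand{\cfree}{\ensuremath{\mathcal{C}_{\mathrm{free}}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\qs}{q_{\mathrm{start}}}
\newcommand{\qg}{q_{\mathrm{goal}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\title{Incremental Roadmap Spanners are Asymptotically Optimal\\ for Every Stretch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roadmap spanners discard most edges of an asymptotically optimal roadmap,
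and the accepted price is a factor $t$, the stretch, in path length. This
work asks where between the optimum and $t$ times the optimum the returned
length settles. For the Incremental Roadmap Spanner (\irs), with uniform
samples and straight edges in $\reals^d$, $d\geq2$, it settles at the robust
optimum for every fixed $t$. After $n$ iterations, with high probability,
all queries are answered within a factor $1+O((\ln n)^{-\alpha})$ of the
best path having polynomially small clearance, up to a polynomially small
additive term. Here $\alpha=\frac{d+1}{2(d-1)}$. A matching lower bound is
proven for $t>1$ and radius-based connections in an obstacle-free cube. In
that cube, the same rejection rule is not asymptotically optimal when it is
applied to a finished roadmap in order of edge length. Moreover, for
$d\geq4$, \irs\ with $O(n)$ edges eventually returns shorter paths there
than the batch form of \prmstar.
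\end{abstract}

\section{Background}

The \prm\ method \citep{kavraki} answers motion planning queries by
searching a graph on random configurations. Its variant \prmstar\ converges
to optimal paths using on the order of $n\ln n$ edges on $n$ samples
\citep{karaman}. Bounded average degree suffices for a constant-factor
guarantee \citep{solovey}, and finite-sample guarantees are available for
deterministic sample sets \citep{tsao,panasoff}.

Roadmap spanners reduce the number of edges in another way. The \irs\
method of \citet{marble} rejects an edge whenever the roadmap already joins
its endpoints by a path at most $t$ times as long. This is the greedy rule
of \citet{althofer}, applied as the samples arrive. \irs\ and its relatives
\citep{spars,wang} are called asymptotically \emph{near}-optimal, because
their guarantees lose the factor $t$. \citet{dobson} give a finite-time
analysis of \prmstar\ and transfer it to spanners, obtaining a probability
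bound centered at $t$ times the optimal length. All of these guarantees
charge the full factor $t$ to every rejected edge. They leave open what the
length of the returned path converges to.

This work answers that question for \irs. With
$\alpha=\frac{d+1}{2(d-1)}$, the contributions are the following:
\begin{itemize}
\item Among arbitrary obstacles and for every fixed $t$, \irs\ is
asymptotically optimal. Its error relative to the best path of small
clearance is $O((\ln n)^{-\alpha})$. The stretch affects the iteration from
which this bound holds, but not its exponent or constant
(Theorem~\ref{thm:upper}).
\item For $t>1$ and radius-based connections, this order is exact in an
obstacle-free cube. There, the greedy rule applied to a finished roadmap
keeps a constant relative error (Theorem~\ref{thm:lower}).
\item In the same setting with $d\geq4$, \irs\ has $O(n)$ edges and
converges faster than \prmstar\ built with a single radius
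(Corollary~\ref{cor:compare}).
\end{itemize}

The reason is that \irs\ never deletes an edge. Early iterations leave
behind straight edges at about $\ln n$ different length scales, and each
scale removes part of the detour left by the finer ones.

Several ingredients have precedents. \citet{kendall} shorten routes by
deliberately adding sparse long lines to a network, and \citet{aldous}
proposes proximity graphs grown from a space-time Poisson process as
scale-invariant road models. \citet{bhore} study the online greedy rule in
the worst case and note that it joins each point to its nearest
predecessor. The bridges of Section~\ref{sec:density} are adapted from the
analysis of the planar offline greedy spanner by \citet{alewijnse}. Dividing
excess length among dyadic scales is in the spirit of \citet{jones}.

\section{Problem Setup}\label{sec:setup}

The free space is a Borel set $\cfree\subset\reals^d$, $d\geq2$, scaled to
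have volume $1$. The Euclidean distance between $x$ and $y$ is written
$|xy|$, and $V_d$ is the volume of the unit ball. Samples $X_1,X_2,\ldots$
are independent and uniform in \cfree. The connection radii are
\[
r_i=\gamma\Big(\frac{\ln i}{i}\Big)^{1/d}\quad(i\geq3),\qquad
r_1=r_2=r_3,\qquad \gamma>2V_d^{-1/d}.
\]
They are nonincreasing, and the condition on $\gamma$ admits the constants
of both \citet{karaman} and \citet{dobson}. For a stretch $t\geq1$,
iteration $i$ of \irs\ does the following:
\begin{itemize}
\item It adds $X_i$ as a vertex and examines the earlier samples within
distance $r_i$, nearest first.
\item An examined sample $w$ is joined to $X_i$ if the segment between them
lies in \cfree\ and their distance in the current graph exceeds $t|X_iw|$.
\end{itemize}

Two other roadmaps on the first $n$ samples serve for comparison.
\emph{Batch} \prmstar, the form defined by \citet{karaman}, contains all
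free segments of length at most $r_n$. The \emph{batch greedy spanner}
examines those segments, shortest first, under the same rejection rule as
\irs. In all three cases, $\qs$ and $\qg$ are joined at query time to the
samples they see within distance $r_n$. The length of the shortest resulting
path is $I_n$.

\begin{definition}[Robust Optimum]
A path is $\epsilon$-robust if the ball of radius $\epsilon$ about each of
its points lies in \cfree. Let $I^*_\epsilon$ be the infimum of the lengths
of such paths from $\qs$ to $\qg$, and let
$I^*=\lim_{\epsilon\downarrow0}I^*_\epsilon$. A planner is asymptotically
optimal if, for every query, $\limsup_n I_n\leq I^*$ almost surely.
\end{definition}

Under the usual assumption that $I^*$ is also the infimum over all free
paths, this means that $I_n\to I^*$. The upper bound needs only two facts
about \irs, both immediate from its description.

\begin{property}[Invariants of \irs]\label{prop:inv}
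(a) Once a pair $v,w$ with a free segment has been examined, its graph
distance is at most $t|vw|$.
(b) If the nearest predecessor of $X_i$ is within $r_i$ and the segment to
it is free, then that segment is an edge, since $X_i$ is isolated when it
is examined.
\end{property}

Assign to $X_i$, as its \emph{birth time}, the $i$th arrival of an
independent Poisson process of rate $1$. Positions and birth times then
form a Poisson process $\Pi$ of unit intensity on
$\cfree\times(0,\infty)$. A segment $ab$ is a \emph{link} if $a$ is the
nearest point to $b$ among those born before $b$.

\section{Derivation}\label{sec:derive}

This section builds a short path out of links. A \emph{route} is a polygonal
line whose segments are labeled either as links or as \emph{gaps}. A gap may
have arbitrary endpoints, and is eventually crossed with a crude bound $T$
on the stretch. The \emph{cost} of a route is the length of its links plus
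$T$ times the length of its gaps.

In this section $\Pi$ is extended by independent points to all of
$\reals^d\times(0,\infty)$. The symbols $c,C$ denote positive constants that
depend only on $d$ and may change from line to line. The number $n$ is
large in terms of $d,t,\gamma$.

\subsection{Deriving the cost of a gap}

Choose $\beta'<\beta<\frac12$ with $V_d(\beta'\gamma)^d>1$. Let $\Omega_n$
be the event that every ball of radius $\beta r_n$ inside \cfree\ contains
one of the first $n$ samples. Take a grid whose cells have diameter
$(\beta-\beta')r_n$. Each such ball contains a cell, together with the ball
of radius $\beta'r_n$ about the center of that cell. Only $O(n)$ cells fit
in \cfree, and each smaller ball is empty with probability at most
$n^{-V_d(\beta'\gamma)^d}$. Hence $\Omega_n$ fails with polynomially small
probability.

Write $\bar x$ for the nearest point to $x$ among the first $n$ samples.
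Suppose that $\Omega_n$ holds and that the $r_n$-neighborhood of a segment
$xy$ is free. Cut the segment into $\lceil |xy|/((1-2\beta)r_n)\rceil$ equal
parts. The samples nearest to consecutive cut points see each other and are
at most $r_n$ apart. By Property~\ref{prop:inv}(a), their graph distance is
at most $tr_n$. Summing gives the first lemma.

\begin{lemma}[Cost of a Gap]\label{lem:gap}
Let $T=2t/(1-2\beta)\geq2$. On $\Omega_n$, if the $r_n$-neighborhood of
$xy$ is free, then \irs\ joins $\bar x$ to $\bar y$ by a path of length at
most $T\max(|xy|,r_n)$.
\end{lemma}

\subsection{Deriving the gain from one scale}\label{sec:one}

Suppose that gaps are charged $1+\delta$ per unit length. Given $\delta>0$
and a length $D$, define
\begin{equation}\label{eq:param}
\theta^2=\frac{\min(\delta,1)}{44},\qquad
f=\frac{\theta^{2/\alpha}}{24},\qquad
\ell=fD,\qquad h=\theta\sqrt{\ell D},\qquad \tau=s\ell^{-d},
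\end{equation}
where $s=s(d)\in(0,1]$ is fixed in Section~\ref{sec:all}. The aim is to
insert about one link of length $\ell$ per length $D$ of gap, using points
born in $(\tau/2,\tau]$. Points born by time $\tau/2$ are called \emph{old}.
Note that $D\geq24\ell$ and $\theta\ell\leq h\leq D/2$.

Cut a gap of length $L\geq D$ into equal \emph{pieces} with length in
$[D,2D]$. At the midpoint of each piece, center a copy of the lattice
$16\ell\,\ints^d$ with one axis along the gap. The \emph{sites} of the piece
are the lattice points whose offset from the midpoint is at most $D/12$
along the gap and at most $h/2$ across it. A piece has at least
$cf^{-1}\max(1,h/\ell)^{d-1}$ sites. The gap therefore has at least $c_1W$
sites, where $c_1=c_1(d)>0$ and
\[
W=\frac{L}{\ell}\max(1,h/\ell)^{d-1}.
\]
The open balls of radius $8\ell$ about these sites are disjoint. A site is
\emph{vacant} if its ball contains no old point. The gap is
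\emph{uncrowded} if at most $c_1W/2$ old points lie within $9\max(h,\ell)$
of it. In that case at least half of its sites are vacant.

A vacant site \emph{succeeds} if exactly two points are born in its ball
during $(\tau/2,\tau]$, first $a$ and then $b$, and
\begin{itemize}
\item the offset of $a$ from the site is at most $\ell/2$ along the gap and
at most $\min(h,\ell)/2$ across it;
\item $b-a$ has a forward component $p\in[\ell,2\ell]$ along the gap and a
component of norm at most $\theta\ell$ across it.
\end{itemize}
Then $|ab|\leq3\ell$ and $b$ is within $4\ell$ of the site, so $ab$ is a
link. The gap is \emph{refined} as follows. Each piece $xy$ with a
successful site is replaced by the gap $xa$, the link $ab$ and the gap $by$,
using the first such site in a fixed order. Every other piece becomes a gap.

\emph{Gain from a success.} The projections of $a$ and $b$ onto $xy$ are
within $D/12+5\ell/2<D/4$ of the midpoint, so they are at least $D/4$ from
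both ends. The points $a$ and $b$ are within $h$ and $2h$ of the piece,
respectively. Since $\sqrt{u^2+v^2}\leq u+v^2/(2u)$,
\[
|xa|+|by|\leq|xy|-p+10\theta^2\ell,\qquad |ab|\leq p+\tfrac12\theta^2\ell .
\]
For every $\delta'\geq\delta$ one has $11(1+\delta')\theta^2\leq\delta'/2$,
and therefore
\begin{equation}\label{eq:gain}
(1+\delta')(|xa|+|by|)+|ab|\leq(1+\delta')|xy|-\delta'\ell/2 .
\end{equation}
For $\delta'=\delta$, the gain is at least $\delta f|xy|/4$.

\emph{Probability of a success.} Given the old points, the vacant sites of a
piece succeed independently. Each does so with probability at least
\[
e^{-V_d(8\ell)^d\tau/2}\cdot\frac{(\tau/2)^2}{2}\cdot
c\,\ell\min(h,\ell)^{d-1}\cdot\ell(\theta\ell)^{d-1}
\;\geq\; c\min(1,h/\ell)^{d-1}\theta^{d-1}.
\]
The product of this bound and the number of sites of the piece is at least
\[
cf^{-1}(h/\ell)^{d-1}\theta^{d-1}=c\,\theta^{2(d-1)}f^{-(d+1)/2}\geq c .
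\]
The exponent $\alpha$ was chosen to make this last step hold. A piece with a
fraction $v$ of vacant sites thus has a success with probability at least
$1-e^{-cv}$, which is at least a constant times $v$. In an uncrowded gap the
average of $v$ is at least $\frac12$. Summing over the pieces proves the
following.

\begin{lemma}[Gain from One Scale]\label{lem:one}
There is $c_0=c_0(d)\in(0,1]$ with this property. Condition on the old
points, and refine an uncrowded gap of length $L\geq D$ that is determined
by them. Then
\[
\expect\big[\text{length of links}+(1+\delta)\cdot\text{length of gaps}\big]
\leq\big(1+\delta(1-c_0f)\big)L .
\]
Whether or not the gap is uncrowded, all new gaps have length at least
$D/4$.
\end{lemma}

\subsection{Combining the scales}\label{sec:all}

Levels are numbered from fine to coarse. Set $\delta_0=T-1$ and
$D_1=n^{-1/(2d)}$. Level $k$ uses the parameters
$\theta_k,f_k,\ell_k,h_k,\tau_k$ given by \eqref{eq:param} for
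$(\delta_{k-1},D_k)$, and
\[
\delta_k=\delta_{k-1}(1-c_0f_k),\qquad
D_{k+1}=4D_k\max(1,f_k\ln n).
\]
Since $1/\alpha\leq2$, one has $f_{k+1}\geq(1-c_0f_k)^2f_k\geq f_k/2$. Thus
$\ell_{k+1}\geq2\ell_k$ and $\tau_{k+1}\leq\tau_k/2$. Every point used at a
coarser level is therefore old at level $k$.

\emph{Number of levels.} While $\delta_{k-1}\geq1$, the value $f_k$ is a
constant depending on $d$. So $\delta_k\leq1$ after a number of levels that
depends only on $d$ and $T$. From then on,
\[
1/f_{k+1}=(1-c_0f_k)^{-1/\alpha}/f_k\geq1/f_k+c_0/\alpha .
\]
Hence $f_k\leq C/k$ for $k\geq k_0(d,T)$, with $C\geq1$. For
$K=\lfloor\kappa\ln n\rfloor$ with $0<\kappa\leq1$, it follows that
\[
\ln\frac{D_{K+1}}{D_1}\leq k_0\ln(4\ln n)+\sum_{k=1}^K\ln\frac{4C\ln n}{k}
\leq\Big(\kappa\ln\frac{4eC}{\kappa}+o(1)\Big)\ln n .
\]
Fix $\kappa=\kappa(d)$ so small that this is below $(\ln n)/(4d)$. With
$L_n=n^{-1/(4d)}$, the outcome is
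\begin{equation}\label{eq:levels}
D_{K+1}\leq L_n,\qquad
\delta_K=44(24f_{K+1})^\alpha\leq C(\ln n)^{-\alpha},\qquad
sn^{1/4}\leq\tau_K\leq\tau_1\leq C\sqrt n .
\end{equation}

\emph{The route.} Start with a fixed segment $xy$ of length in
$[L_n,2L_n]$, regarded as one gap. For $k=K,K-1,\ldots,1$, refine all
current gaps at level $k$. The gaps entering level $k$ have length at least
$D_{k+1}/4=\max(D_k,\ell_k\ln n)$, so this is well defined. By
\eqref{eq:gain} with $\delta'=T-1$, no refinement increases the cost. Every
intermediate route thus has cost, and hence length, at most $T|xy|$. In
particular, the construction inspects only points within $(T+1)|xy|<1$ of
$x$.

\emph{Crowding.} Let $\mathcal E_k$ be the event that every segment of length
at least $\max(D_k,\ell_k\ln n)$ in the unit ball about $x$ is uncrowded at
level $k$. Round the endpoints of such a segment to a grid, moving each by
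at most $\ell_k/2$. There are at most $C\ell_k^{-2d}\leq Cn$ rounded
segments, and the value $W'$ of the rounded segment lies in $[W/2,2W]$.

If the original segment is crowded, then more than $c_1W'/4$ old points lie
within $10\max(h_k,\ell_k)$ of the rounded one. This count is Poisson with
mean at most $C_1sW'$, where $c_1$ and $C_1$ do not depend on $s$. By the
Chernoff bound, the probability is at most $(4eC_1s/c_1)^{c_1W'/4}$. Since
$W'\geq\frac12\ln n$, a small choice of $s=s(d)$ makes this at most
$n^{-3}$. Thus $\mathcal E_1,\ldots,\mathcal E_K$ all hold with probability
at least $1-1/n$.

\emph{Expected cost.} After levels $K,\ldots,k+1$ have been processed, let
$\Phi_k$ be the length of the links plus $1+\delta_k$ times the length of
the gaps. Then $\Phi_K=(1+\delta_K)|xy|$, and $\Phi_0$ is the final cost.
The route entering level $k$ and the events
$\mathcal E_K,\ldots,\mathcal E_k$ are determined by the points that are old
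at level $k$. Lemma~\ref{lem:one} and linearity of expectation give
\[
\expect[\Phi_{k-1}\mathbf 1_{\mathcal E_K\cap\dots\cap\mathcal E_k}]
\leq\expect[\Phi_k\mathbf 1_{\mathcal E_K\cap\dots\cap\mathcal E_{k+1}}].
\]
No independence between different gaps is needed here. Iterating, and using
$\Phi_0\leq T|xy|$ when some $\mathcal E_k$ fails, yields the next lemma.

\begin{lemma}[Expected Cost of a Route]\label{lem:route}
The route built on a fixed segment $xy$ of length in $[L_n,2L_n]$ has
expected cost at most $(1+C(\ln n)^{-\alpha})|xy|$. Its cost never exceeds
$T|xy|$, its gaps have length at least $D_1/4\geq r_n$, and it depends only
on the points within $(T+1)|xy|$ of $x$.
\end{lemma}

\subsection{Finalizing the guarantee of \irs}

Put $R_n=n^{-1/(8d)}$ and $\epsilon_n=n^{-1/(9d)}$. Cut a fixed segment of
length at least $R_n/2$ into equal parts with length in $[L_n,2L_n]$, and
concatenate their routes. There are at least $n^{1/(8d)}/4$ parts. Their
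costs per unit length lie in $[1,T]$, and are independent within each
residue class of indices modulo $\lceil2T+3\rceil$. Apply Hoeffding's
inequality to the average in each class, with deviation
$(\ln n)^{-\alpha}$. Except with probability $\exp(-n^{1/(10d)})$, the total
cost is at most $1+C(\ln n)^{-\alpha}$ times the length of the segment.

At most $n^d$ points of the grid $n^{-1}\ints^d$ have their cell inside
\cfree. So, except with polynomially small probability, the following all
hold:
\begin{itemize}
\item the cost bound above, for all pairs of these grid points at distance
at least $R_n/2$;
\item the event $\Omega_n$;
\item for each $k\leq K$, at most $2\tau_k$ samples are born by time
$\tau_k$.
\end{itemize}
The last item follows from \eqref{eq:levels} and the Chernoff bound.

Consider a link of level $k$ that lies in \cfree. Its later endpoint has
index $i\leq2\tau_k\leq n$, and its length is at most
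$3(s/\tau_k)^{1/d}\leq r_{\lceil2\tau_k\rceil}\leq r_i$. By
Property~\ref{prop:inv}(b), it is an edge of \irs.

Now take any $\epsilon_n$-robust path, of finite length $I$, for any query.
Let $p_0=\qs$, and let $p_{i+1}$ be the first point of the path after $p_i$
at distance $R_n$ from $p_i$. The last such point $p_M$ is within $R_n$ of
$\qg$, and $MR_n\leq I$. Round each $p_i$ to the grid, which changes each
chord length by at most $\sqrt d/n$, and concatenate the routes of the
rounded chords. The route starting near $p_i$ lies, together with its
$r_n$-neighborhood, within $2R_n<\epsilon_n$ of $p_i$, and so is free.

Keep the links of these routes and cross their gaps by Lemma~\ref{lem:gap}.
This gives a walk in the roadmap of length at most
$(1+C(\ln n)^{-\alpha})I$. Two more uses of Lemma~\ref{lem:gap}, and the
query edges to the samples nearest $\qs$ and $\qg$, complete the path. They
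add at most $Tr_n+2TR_n+2\beta r_n\leq\epsilon_n$.

The two query edges are shorter than $r_n/2\leq r_{2n}$, and \irs\ deletes
nothing. The same path is therefore available at all iterations in $[n,2n]$.
The Borel--Cantelli lemma along powers of two gives the almost sure part of
the result.

\begin{theorem}[Asymptotic Optimality of \irs]\label{thm:upper}
Let $d\geq2$, $t\geq1$ and $\gamma>2V_d^{-1/d}$. There are $C=C(d)$,
$\nu=\nu(d,\gamma)>0$ and $n_0=n_0(d,t,\gamma)$ such that, for every \cfree\
of volume $1$ and every $n\geq n_0$, with probability at least $1-n^{-\nu}$,
\[
I_n\leq\Big(1+C(\ln n)^{-\frac{d+1}{2(d-1)}}\Big)I^*_{\epsilon_n}+\epsilon_n,
\qquad\epsilon_n=n^{-1/(9d)},
\]
for all queries simultaneously. Almost surely, $\limsup_nI_n\leq I^*$ for
all queries.
\end{theorem}

\subsection{Extending the guarantee to $k$ nearest neighbors}

\irs\ can also examine the $k_i$ nearest predecessors of $X_i$ in place of
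those within $r_i$. The nearest one is then always examined. The proof above
goes through if every pair of the first $n$ samples within distance $r_n$ is
examined, for some admissible $\gamma$.

Let $k_i\geq2^de(1+\frac1d)\ln i$, as in \citet{dobson}, and choose $\gamma$
with $V_d\gamma^d=2^d(1+\frac1{2d})$. The number of predecessors of $X_i$
within $r_n$ is dominated by a binomial variable of mean $\mu i/n$, where
$\mu=V_d\gamma^d\ln n$. There are three ranges of $i$:
\begin{itemize}
\item For $i\geq n/\ln^2n$, one has $k_i\geq e\mu$. The number exceeds $k_i$
with probability at most $e^{-\mu}\leq n^{-4}$.
\item For $n^{1/3}<i<n/\ln^2n$, that probability is at most
$(\mu/\ln^2n)^{k_i}\leq n^{-4}$.
\item The probability that any $X_i$ with $i\leq n^{1/3}$ has such a
predecessor is at most $\mu n^{-1/3}$.
\end{itemize}
A union bound gives the following.

\begin{corollary}[Nearest-Neighbor Form]
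Theorem~\ref{thm:upper} also holds for the form of \irs\ that examines the
$k_i\geq2^de(1+\frac1d)\ln i$ nearest predecessors, nearest first.
\end{corollary}

\section{Deriving a matching lower bound}\label{sec:lower}

This section takes $\cfree=[0,1]^d$, restricts $\Pi$ to this cube, and fixes
a query with $\rho=|\qs\qg|>0$. Constants may now depend on
$d,t,\gamma,\rho$. A nearly straight path must consist mostly of edges that
point almost along the query. Such edges are rare, and the path has to
deviate in order to collect them. Deviations at different scales are
orthogonal, so they all draw on the same budget of excess length.

\subsection{Counting nearly straight paths}

Let $g:[0,1]\to\reals^d$ be Lipschitz with $g(0)=g(1)=0$. For a dyadic
interval $J$, let $g_J$ be the value of $g$ at the midpoint minus the
average of its values at the ends. Then $g=\sum_Jg_J\Lambda_J$, where
$\Lambda_J$ is the tent of height $1$ over $J$. The derivatives of the tents
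are orthogonal, so Bessel's inequality gives
\begin{equation}\label{eq:energy}
\sum_{i\geq0}E_i(g)\leq\int_0^1|g'|^2,\qquad\text{where }
E_i(g)=2^i\sum_{|J|=2^{-i}}|g_J|^2 .
\end{equation}

\begin{lemma}[Coding of Paths]\label{lem:code}
For every $m\in\ints$ and $h>0$, these functions can be divided into
countably many classes $z$, with weights $w(z)\geq0$, such that:
\begin{itemize}
\item[(i)] two functions of one class differ by at most $Ch$ everywhere;
\item[(ii)] $\sum_ze^{-w(z)}\leq\exp(C2^m)$;
\item[(iii)] every $g$ in class $z$ satisfies
$w(z)\leq2^{-m}h^{-2}\sum_{i\geq0}2^{-|i-m|/4}E_i(g)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
For $|J|=2^{-i}$, let $q_i=h2^{-|i-m|/4}$, and obtain $z_J\in\ints^d$ by
rounding each coordinate of $g_J/q_i$ toward zero. Since $g$ is Lipschitz,
only finitely many $z_J$ are nonzero. The class of $g$ is $z=(z_J)$. Claim
(i) follows from $\sum_i2\sqrt d\,q_i\leq Ch$. Define
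\[
w(z)=\sum_{i\geq0}\lambda_i\sum_{|J|=2^{-i}}|z_J|^2,\qquad
\lambda_i=\begin{cases}2^{(i-m)/4},&i\geq m,\\ 2^{-2(m-i)},&i<m.\end{cases}
\]
The quantity $\ln\sum_{k\in\ints}e^{-\lambda k^2}$ is at most
$Ce^{-\lambda}$ for $\lambda\geq1$, and at most $C+\frac12\ln(1/\lambda)$
for $\lambda\leq1$. The sum over $z$ factors over the coordinates, so
\[
\ln\sum_ze^{-w(z)}\leq
C2^m\Big(\sum_{r\geq0}2^re^{-2^{r/4}}+\sum_{r\geq1}2^{-r}(1+r)\Big),
\]
which is (ii). Finally, $|z_J|\leq|g_J|/q_i$ gives
\[
w(z)\leq2^{-m}h^{-2}\sum_i\lambda_i2^{|i-m|/2+m-i}E_i(g).
\]
The coefficient in the sum is $2^{-(i-m)/4}$ for $i\geq m$ and
$2^{-(m-i)/2}$ for $i<m$, which proves (iii). $\square$

\subsection{Deriving a bound on aligned edges}

A pair of samples $v,v'$ has \emph{scale} $j$ if
$2^{-j}\leq|vv'|<2^{1-j}$. It is \emph{$\theta$-aligned} if its line makes
an angle of at most $\theta$ with the query line. Whether a pair is a
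spanner edge can depend on distant points, so the edges are replaced by a
larger family of \emph{eligible} pairs. Two conditions are imposed on this
family.
\begin{itemize}
\item[(H1)] Eligibility of $v,v'$ is determined by the points of $\Pi$
within $3|vv'|$ of $v$, with their birth times.
\item[(H2)] There are numbers $a_j>0$, $j\geq0$, with
$a_{j+1}\geq a_j/\sqrt2$ and $1\leq A:=\sum_ja_j<\infty$, as follows. For
every Borel set $U$ and $\theta\in(0,1]$, the expected number of eligible
$\theta$-aligned ordered pairs $(v,v')$ of scale $j$ with $v\in U$ is at
most
\[
\mathrm{vol}(U)\,\theta^{d-1}\,2^{jd}\,a_j^{(d+1)/2}.
\]
\end{itemize}

Let $\eta>0$ and then $c_2\in(0,\frac1{12}]$ be small constants, and set
$\delta=c_2A^{-\alpha}$ and $\theta=\sqrt{12\delta}$. Call a polygonal path
from $\qs$ to $\qg$ in the cube \emph{short} if its length $I$ is at most
$(1+\delta)\rho$. Parametrize it on $[0,1]$ at constant speed, and subtract
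the linear interpolation of its endpoints. The resulting function $g$
satisfies
\begin{equation}\label{eq:budget}
\int_0^1|g'|^2=I^2-\rho^2\leq3\delta\rho^2 .
\end{equation}

For each scale $j\geq0$, apply Lemma~\ref{lem:code} with the parameters
$m_j,h_j$ defined by
\[
f_j=\eta a_j/A,\qquad m_j=\lfloor\log_2(f_j2^j)\rfloor,\qquad
h_j=2^{-m_j}\sqrt{\delta f_j/\eta}.
\]
In each class $z$ that contains a short path, fix one such path. Let $U_z$
be its $Ch_j$-neighborhood in the cube. This deterministic set contains
every path of the class. Its volume is at most $Ch_j^{d-1}$, by covering the
path with balls if $h_j\leq1$, and trivially otherwise.

Divide space into cells of side $2^{-j}$. Let $N_{j,z}$ count the cells $Q$
for which $Q\cap U_z$ contains an endpoint of an eligible $\theta$-aligned
pair of scale $j$. By (H2) and $2^j\leq2^{m_j+1}/f_j$,
\[
\expect[N_{j,z}]\leq Ch_j^{d-1}\theta^{d-1}2^{jd}a_j^{(d+1)/2}
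\leq C2^{m_j}\eta^{-d}\delta^{d-1}A^{(d+1)/2}
=C2^{m_j}\eta^{-d}c_2^{d-1}.
\]
Choose $c_2$, given $\eta$, so that this is at most $2^{m_j}$. The constants
$C$ below do not depend on $\eta$.

By (H1), the cells split into $\chi=14^d$ groups, within each of which the
indicators are independent. A sum $S$ of independent indicators satisfies
$\expect[e^S]\leq e^{2\expect[S]}$. H\"older's inequality then gives
$\expect[e^{N_{j,z}/\chi}]\leq\exp(2\cdot2^{m_j})$. Apply Markov's inequality
and sum over $z$ with Lemma~\ref{lem:code}(ii). With probability at least
$1-e^{-j}$,
\begin{equation}\label{eq:count}
N_{j,z}\leq\chi\big(C2^{m_j}+w(z)+j\big)\qquad\text{for all }z .
\end{equation}

Suppose that \eqref{eq:count} holds for all $j\geq j_0$, and take any short
path. Its eligible aligned edges of scale $j$ lie within $C2^{-j}$ of the
cells counted by $N_{j,z}$, where $z$ is its class at that scale. By
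Lemma~\ref{lem:code}(iii), their projections onto the query line cover a set
of measure at most
\[
C2^{-j}N_{j,z}\leq
C\Big(f_j+\frac{\eta}{\delta}\sum_i2^{-|i-m_j|/4}E_i(g)+j2^{-j}\Big).
\]
The quantity $f_j2^j$ grows by a factor of at least $\sqrt2$ with each $j$,
so no integer occurs more than twice among the $m_j$. Sum over $j\geq j_0$,
using $\sum_jf_j=\eta$, \eqref{eq:energy} and \eqref{eq:budget}. The total
is at most $C\eta+C\sum_{j\geq j_0}j2^{-j}$, which is below $\rho/2$ for
small $\eta$ and large $j_0$.

\begin{lemma}[Scarcity of Aligned Edges]\label{lem:scarce}
There is $c_2=c_2(d,\rho)>0$ with this property. Assume (H1) and (H2), and
let $\delta=c_2A^{-\alpha}$ and $\theta=\sqrt{12\delta}$. If $j_0$ is large
in terms of $d$ and $\rho$, then the following holds with probability at
least $1-2e^{-j_0}$. For every short path, its eligible $\theta$-aligned
edges of scale at least $j_0$ project onto a set of measure at most $\rho/2$
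on the query line.
\end{lemma}

\subsection{Deriving the density of spanner edges}\label{sec:density}

Let $t>1$. A \emph{$\sigma$-bridge} for $v,v'$ is a pair of other points
$a,b$, both born before time $\sigma$, such that
\[
|ab|<|vv'|,\qquad t|va|+|ab|+t|bv'|\leq t|vv'|,
\]
and no third point born before $4\sigma$ is within $|ab|$ of $a$ or $b$.
The inequalities imply $|va|,|bv'|<|vv'|$. So the existence of a bridge is
determined within $3|vv'|$ of $v$.

Work on the event that the $n$th birth time lies in $(n/2,2n)$, whose
probability tends to $1$. Among the pairs with both points born before $2n$,
declare the following to be eligible:
\begin{itemize}
\item for \irs, those with no $\sigma$-bridge, where $\sigma$ is the later
of their two birth times;
\item for the batch greedy spanner, those with no $(n/2)$-bridge;
\item for batch \prmstar, those at distance at most $r_n$.
\end{itemize}
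All three families satisfy (H1).

\emph{Every edge is eligible.} Suppose that \irs\ examines a bridged pair
$v,v'$, with $v$ the later point. The radii are nonincreasing, so $ab$ is
already an edge by Property~\ref{prop:inv}(b), and $bv'$ was examined in an
earlier iteration. The pair $va$ was examined earlier in the current
iteration. By Property~\ref{prop:inv}(a), the graph distance from $v$ to
$v'$ is at most $t|vv'|$, and the pair is rejected. In the batch greedy
spanner, the three shorter pairs likewise precede $vv'$, and $ab$ is
accepted because it is the first pair examined at $a$. For batch \prmstar\
there is nothing to prove.

\emph{Bridges are likely.} Fix $v,v'$ with unit direction $u$. Put
$\lambda=\sigma^{-1/d}$ and $\xi=\frac{t-1}{4(t+1)}$, and suppose that
$|vv'|\geq100\lambda$. Place points $y$, spaced $8\lambda$ apart, on the
middle third of $vv'$. For each $y$, consider the event that the open ball
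of radius $4\lambda$ about $y$ contains exactly two points born before
$4\sigma$, that both are born before $\sigma$, and that they lie within
$\xi\lambda$ of $y$ and of $y+\lambda u$, respectively. These events are
independent. Each has probability at least $c$, because the two small balls
have a constant fraction of their volume in the cube. Each produces a
bridge, because
\[
t\big(|vv'|-\lambda+2\xi\lambda\big)+(1+2\xi)\lambda\leq t|vv'| .
\]
After adjusting $C$ to cover shorter pairs, this shows that
\begin{equation}\label{eq:bridge}
\pr(v,v'\text{ have no $\sigma$-bridge})\leq C\exp(-c|vv'|\sigma^{1/d}).
\end{equation}

\emph{Verification of (H2).} By the Mecke formula \citep{last}, the expected
number of ordered pairs of $\Pi$ with a given property is the integral, over
two positions and two birth times, of the probability that the property
holds once these two points are added to $\Pi$. Adding $v,v'$ does not
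affect the events used for \eqref{eq:bridge}.

Write $\ell=2^{-j}$, $x=\ell n^{1/d}$ and $x'=\ell/r_n$. Given $v$, the
aligned positions $v'$ of scale $j$ have volume at most
$C\theta^{d-1}\ell^d$. For \irs, the integral over the birth times is at
most
\[
C\int_0^{2n}\sigma\exp(-c\ell\sigma^{1/d})\,d\sigma\leq C\min(\ell^{-2d},n^2).
\]
It is at most $Cn^2e^{-cx}$ for the batch greedy spanner, and at most
$4n^2\mathbf 1_{x'\leq1}$ for batch \prmstar. The expectation in (H2) is
thus at most $\mathrm{vol}(U)\theta^{d-1}2^{jd}\omega_j$, with $\omega_j$ as
in the next lemma. In each row, $a_j$ is chosen so that
$a_j^{(d+1)/2}\geq\omega_j$.

\begin{lemma}[Density of Eligible Pairs]\label{lem:density}
For $t>1$, the three eligible families satisfy (H1) and (H2) with the
following values.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Roadmap & $\omega_j$ & $a_j$ & $A$\\
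\hline
\irs & $C\min(1,x^{2d})$ & $C\min(1,x)^{1/2}$ & $\Theta(\ln n)$\\
batch greedy & $Cx^{2d}e^{-cx}$ & $C\min(x,1/x)^{1/2}$ & $\Theta(1)$\\
batch \prmstar & $C(\ln n)^2x'^{\,2d}\mathbf 1_{x'\leq1}$ &
$C(\ln n)^{\frac4{d+1}}\min(x',1/x')^{1/2}$ &
$\Theta\big((\ln n)^{\frac4{d+1}}\big)$\\
\hline
\end{tabular}
\end{center}
\end{lemma}

\subsection{Finalizing the lower bound}

For each roadmap, take $\delta$ and $\theta$ from Lemma~\ref{lem:scarce}.
One can let $j_0\to\infty$ so slowly that, with probability tending to $1$,
no aligned edge has scale below $j_0$. For the batch roadmaps this holds
because $r_n\to0$. For \irs, the bound $\omega_j\leq C$ is valid at every
integer scale. The expected number of eligible aligned pairs of scale below
$j_0$ is therefore at most $C\theta^{d-1}2^{j_0d}$, and $\theta\to0$.

Suppose that the roadmap contains a short path. Its excess length is the
sum, over its edges, of the length minus the signed projection onto the
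query direction. An edge that is not aligned contributes at least
$1-\cos\theta\geq\theta^2/3=4\delta$ times its length. Such edges therefore
have total length at most $\rho/4$. The two query edges have total length at
most $2r_n$. By Lemma~\ref{lem:scarce}, with probability tending to $1$, the
remaining edges project onto a set of measure at most $\rho/2$. The whole
path projects onto a set of measure at least $\rho$, which is a
contradiction for large $n$. Substituting the values of $A$ from
Lemma~\ref{lem:density} gives the second theorem.

\begin{theorem}[Lower Bounds on the Error]\label{thm:lower}
Let $\cfree=[0,1]^d$, $d\geq2$ and $t>1$, and use the radius-based roadmaps
of Section~\ref{sec:setup}. Fix a query at distance $\rho>0$. There is
$c=c(d,t,\gamma,\rho)>0$ such that, with probability tending to $1$,
\[
\frac{I_n}{\rho}-1\;\geq\;
\begin{cases}
c\,(\ln n)^{-\frac{d+1}{2(d-1)}}&\text{for \irs,}\\[2pt]
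c&\text{for the batch greedy spanner,}\\[2pt]
c\,(\ln n)^{-\frac{2}{d-1}}&\text{for batch \prmstar.}
\end{cases}
\]
\end{theorem}

\section{Using the bounds to compare roadmaps}

In the cube, \irs\ is sparse by the standard cone argument for greedy
spanners \citep{narasimhan}. Let $t>1$, and fix $\varphi\in(0,\pi/4)$ with
$t(\cos\varphi-\sin\varphi)\geq1$. Suppose that a new sample $v$ has been
joined to $u$, and later examines $w$ with $\angle uvw\leq\varphi$. Then
$|uw|\leq|vw|-(\cos\varphi-\sin\varphi)|vu|$, so $uw$ was examined in an
earlier iteration. It follows that $v$ and $w$ are at graph distance at most
$|vu|+t|uw|\leq t|vw|$, and $vw$ is rejected. The edges added in one
iteration thus make pairwise angles above $\varphi$, and their number is
bounded in terms of $d$ and $t$.

For a query in the interior of the cube, $I^*_{\epsilon_n}=I^*=\rho$ when
$n$ is large. Also, $\alpha>\frac2{d-1}$ exactly when $d\geq4$. Combining
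Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the following.

\begin{corollary}[Exact Order and Comparison]\label{cor:compare}
Fix $t>1$ and two distinct interior query points of $\cfree=[0,1]^d$.
Radius-based \irs\ has $O(n)$ edges and, with probability tending to $1$,
\[
c(\ln n)^{-\alpha}\leq I_n/I^*-1\leq C(\ln n)^{-\alpha}.
\]
If $d\geq4$, then with probability tending to $1$ its path is strictly
shorter than that of batch \prmstar\ on the same samples.
\end{corollary}

The last statement concerns \prmstar\ with the single radius $r_n$. An
incremental \prmstar\ that retains its early edges contains \irs, and so is
never worse.

\section{Discussion}

The stretch of \irs\ bounds its error between nearby samples, but does not
appear in the limiting length for a fixed query. In particular, the spanner
bound of \citet{dobson}, which is written as a two-sided bound around $t$
times the optimum, should be read as one-sided when it is applied to
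shortest paths. Theorem~\ref{thm:lower} adds a caution for implementations.
Rebuilding a sparse roadmap from scratch with the batch greedy rule
preserves the guarantee $t$ and loses asymptotic optimality.

The convergence is slow. The error bound reaches $\delta$ only when $\ln n$
is of order $\delta^{-1/\alpha}$, and the constants were not optimized. No
simulations were run, and no claim is made about which roadmap is better at
practical sample sizes.

Several questions remain. The rescaled error
$(\ln n)^{\alpha}(I_n/I^*-1)$ may converge to a constant, whose dependence
on $t$ would measure the actual price of the stretch. The lower bound has
not been proven for the nearest-neighbor form of \irs. Finally, the upper
bound uses only the links and a crude way of crossing gaps. It is natural to
ask whether an incremental roadmap that joins each sample to just its two
nearest predecessors supplies the latter, and so is asymptotically optimal
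as well.

\end{document}
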